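\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[top=2.4cm,bottom=3.2cm,left=1.8cm,right=1.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\Rset{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}

\title{\LARGE \bf Identifiability and observability of epidemics with quarantine\\ when the transmission law is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether undetected infections can be recovered from the flow into quarantine and the number of people in quarantine, with no model of transmission. The records are exact and start with the outbreak, and quarantine ends at recovery without changing its date. Suppose that three territories share an unknown recovery hazard and an unknown positive detection profile, both analytic in the age of infection, and test with unknown, constant and distinct intensities. We prove that the two functions, the intensities and the incidence curves are jointly identifiable if and only if the duration of infection is not exponential. When detection does not depend on the age of infection, two territories suffice, for every duration law that is not exponential over the observation window. For a known law in a class containing the log-normal laws and the gamma laws of shape larger than one, and an outbreak seeded by newly infected cases, the testing rate may also vary in time. Under mild regularity conditions, one territory then determines the incidence and the testing rate up to a single constant.
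\end{abstract}

\section{Introduction}
Surveillance data count only the infections that are detected. The others are usually inferred by fitting a model of transmission, and a growing literature examines when such a fit has a unique solution \cite{Evans,Massonis,Dankwa,Primer}. Hamelin, Iggidr, Rapaport, Sallet and Souza \cite{HIRSS} proved uniqueness for the SIR model with quarantine (SIQR), observed through the flow into quarantine and the size of the quarantined population. Other works relax one ingredient of the SIR model. Trejo and Hengartner \cite{Trejo} allow a general but known law of recovery. Loman, Browning and Baker \cite{Loman} allow an unknown observation function. Demongeot, Griette, Maday and Magal \cite{Demongeot} recover an infectivity profile once the incidence is given.

In \cite{HIRSS,Trejo}, the information on undetected cases comes from the nonlinear transmission term, whose form is prescribed. This information is weak early in an outbreak \cite{Sauer}, and it cannot be used when contacts change in an unknown way, as they did during the COVID-19 pandemic. For Markov birth--death models with freely varying rates, even phylogenies do not ensure identifiability \cite{Louca} without further information \cite{Dieselhorst}. It is thus natural to ask what the two measurements of \cite{HIRSS} reveal when the incidence is an arbitrary unknown input.

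The answer depends on whether recovery has memory. If it does, the time spent in quarantine depends on how early cases are found. Our main results, Theorems \ref{th1} and \ref{th2}, show that this effect determines the undetected infections even when the law of recovery is itself unknown, provided that one observes territories with distinct constant testing intensities. Three territories are enough when the recovery hazard and the detection profile are unknown analytic functions. Two are enough for an arbitrary law when the profile is flat. In both cases the only exception is a law that is exponential over the observation window, which is the law of the SIQR model. For known laws satisfying suitable conditions, we then treat a time-varying testing rate (Theorem \ref{th3}) and give an estimator of a constant one (Proposition \ref{pr2}).

The idea that the stage reached at detection is informative is not new. It underlies the extensions of back-calculation \cite{Brookmeyer} that use CD4 counts at HIV diagnosis \cite{Brizzi}, and inference from viral loads \cite{Hay}. These methods rely on a marker whose time course is calibrated externally. Varying a proportional factor to identify unknown hazards is also classical in duration analysis \cite{Elbers}, where the durations are observed. Here no marker, date of infection or individual duration is observed. We know of no earlier uniqueness theorem for such data with both the incidence and the law of recovery unspecified.

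\section{The models}
We structure the infected population by age of infection $x$, as in \cite{KM} (see \cite{Feng} for models of isolation with general durations). New infections are described by a nonnegative, locally finite measure $i$ on $[0,\infty)$ whose support contains $0$. The duration of an infection has law $\mu$ on $(0,\infty)$, with survival function $F(x)=\mu((x,\infty))$. An undetected case is placed in quarantine at rate $\alpha k(x)$, independently of this duration, and stays there until recovery. We call $\alpha>0$ the testing intensity and $k$ the detection profile. With $K(x)=\int_0^xk$, the number $I$ of undetected cases, the number $Q$ in quarantine and the flow $y$ into quarantine are
\begin{equation}\label{model1}
I=\big(Fe^{-\alpha K}\big)*i,\qquad Q=\big(F(1-e^{-\alpha K})\big)*i,\qquad y=\big(\alpha kFe^{-\alpha K}\big)*i .
\end{equation}
This first model is studied under the following hypothesis.

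\begin{assum}\label{as1}
One has $F(x)=\exp(-\int_0^xh)$. The functions $h\geq0$ and $k$ are real-analytic on $[0,\infty)$, including at $0$, and $k>0$ on $(0,\infty)$. The scale shared by $\alpha$ and $k$ is fixed by requiring $K(x)=x^p+O(x^{p+1})$ for some integer $p\geq1$.
\end{assum}

The integer $p$ is unknown. Every duration produced by finitely many linear compartments has an analytic hazard $h$.

In the simplified model we take $k\equiv1$ and make no hypothesis on $\mu$, which may have atoms or a singular part:
\begin{equation}\label{model2}
y=\alpha I=\alpha\big(Fe^{-\alpha x}\big)*i,\qquad Q=\alpha\,(F\varphi_\alpha)*i,\qquad\text{where }\ \varphi_\alpha(x):=\frac{1-e^{-\alpha x}}{\alpha}.
\end{equation}
In its time-varying version, $\alpha$ is a function of the date. With $A(t)=\int_0^t\alpha$, one has
\begin{equation}\label{model3}
I(t)=\int_{[0,t]}F(t-s)\,e^{A(s)-A(t)}\,i(ds),\qquad Q=F*i-I,\qquad y(t)=\alpha(t)I(t).
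\end{equation}

No equation is imposed on $i$. The two models of \cite{HIRSS} are the cases of \eqref{model2} where $F(x)=e^{-\rho x}$ and $i$ consists of an initial mass $\varepsilon$ and of the density $\beta SI/(N-Q)$ or $\beta SI/N$. An arbitrary $i$ also accommodates interventions, importations, heterogeneous mixing and loss of immunity.

\section{The identification problem}
We consider territories indexed by $j$, in which
\begin{itemize}
\item the functions $F$ and $k$ are the same,
\item the intensities $\alpha_j$ and the incidences $i_j$ are specific to each territory,
\item the outputs $y_j$ and $Q_j$ are known almost everywhere on $[0,T)$, where $0<T<\infty$.
\end{itemize}
Each territory has its own clock. Its origin is the first point of the support of $y_j$, so it can be read from the data. Population sizes are not needed.

\begin{defi}\label{def}
Model \eqref{model1} resp.~\eqref{model2} is identifiable and observable at a configuration $(F,k,(\alpha_j),(i_j))$ if every configuration of that model with the same outputs has the same intensities $\alpha_j$, and the same $F$, $k$ and $i_j$ on $[0,T)$.
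\end{defi}

The functions $I_j$ are then determined as well. The competing configuration is marked with a tilde. It may have equal intensities or an exponential law.

All functions and measures are extended by zero to negative times. We write $\delta$ for the Dirac mass at $0$, and $D$ or a prime for the derivative in the sense of distributions. We use Titchmarsh's theorem \cite{Titchmarsh} in the following form: if $u$ and $v$ are distributions of finite order supported in $[0,\infty)$, if $0$ belongs to the support of $v$, and if $u*v=0$ on $(-\infty,T)$, then $u=0$ on $(-\infty,T)$. It follows from the classical statement for functions by repeated integration.

\section{Analysis of the first model}

\begin{thm}\label{th1}
Consider model \eqref{model1} under Assumption \ref{as1}, in three territories with pairwise distinct intensities. For any $T>0$ and any incidences, the model is identifiable and observable if and only if $h$ is not constant.
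\end{thm}

\begin{proof}
Let $q_\alpha=F(1-e^{-\alpha K})$ and $g_\alpha=\alpha kFe^{-\alpha K}$ be the kernels of $Q$ and $y$. They satisfy $q_\alpha(0)=0$ and $g_\alpha=q_\alpha'+hq_\alpha$.

If $h\equiv\rho$, then $Q'=y-\rho Q$ for all $\alpha$ and $k$, so that $y$ determines $Q$. Since $g_\alpha'/g_\alpha$ is bounded below on $(0,T]$, the measure $\tilde i=a^{-1}\big((D+\rho+a)g_\alpha\big)*i$ is nonnegative on $[0,T)$ for every large $a$. With $\tilde k\equiv1$ and $\tilde\alpha=a$, it produces the same $y$. This can be done in each territory, so identifiability fails.

From now on $h$ is not constant, and a second configuration has the same outputs.

\medskip\noindent\emph{Step 1: elimination of the incidence.}
In each territory one has $(g*\tilde q-\tilde g*q)*i=\tilde q*y-\tilde g*Q=0$ on $[0,T)$. Titchmarsh's theorem and the identity $q'*\tilde q=q*\tilde q'$ give
\[
(hq)*\tilde q=(\tilde h\tilde q)*q\quad\text{on }[0,T).
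\]
To a Taylor series $f=\sum f_nx^n$ associate the formal series $\langle f\rangle=\sum n!f_ns^n=\int_0^\infty f(sx)e^{-x}dx$. Here and below, integrals are taken term by term. One has $\langle f*g\rangle=s\langle f\rangle\langle g\rangle$, so the ratio $\langle hq\rangle/\langle q\rangle$ is the same for both configurations.

Write $h=\rho+cx^m\hat h(x)$ and $K=x^p\hat K(x)$, with $c\neq0$, $m\geq1$, $\hat h=1+\sum_{n\geq1}h_nx^n$ and $\hat K=1+\sum_{n\geq1}K_nx^n$. Then
\begin{equation}\label{ratio}
\frac{\langle hq_\alpha\rangle}{\langle q_\alpha\rangle}=\rho+cs^m\,\Phi(\alpha s^p,s),\qquad
\Phi(z,s):=\frac{\int_0^\infty x^m\hat h(sx)F(sx)\big(1-e^{-zx^p\hat K(sx)}\big)e^{-x}dx}{\int_0^\infty F(sx)\big(1-e^{-zx^p\hat K(sx)}\big)e^{-x}dx}.
\end{equation}
After cancelling a factor $z$, the denominator has constant term $p!$. Hence $\Phi\in\Rset[[z,s]]$. Its value at $s=0$ is $\Phi_0=J_m/J_0$, where
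\begin{align}
J_r(z)&:=\int_0^\infty x^r\big(1-e^{-zx^p}\big)e^{-x}dx\notag\\
&=(r+p)!\,z\Big(1-\frac{R_r}{2}z+\frac{R_rR_{r+p}}{6}z^2-\frac{R_rR_{r+p}R_{r+2p}}{24}z^3+\cdots\Big)\label{J}
\end{align}
and $R_r:=(r+p+1)\cdots(r+2p)$. The function $r\mapsto R_r$ is strictly increasing, convex and log-concave on $[0,\infty)$. In particular
\[
\Phi_0(0)=\frac{(m+p)!}{p!}\neq0,\qquad \frac{\Phi_0'(0)}{\Phi_0(0)}=-\frac{R_m-R_0}{2}\neq0 .
\]

\medskip\noindent\emph{Step 2: leading terms.}
The first two nonzero orders of \eqref{ratio} show that $\tilde h$ is not constant, $\tilde\rho=\rho$, $\tilde m=m$ and $\tilde c\,\tilde\Phi_0(0)=c\,\Phi_0(0)$. The difference of the series \eqref{ratio} for two territories $j\neq l$ has leading term $c\,\Phi_0'(0)(\alpha_j-\alpha_l)s^{m+p}$. We deduce successively $\tilde\alpha_j\neq\tilde\alpha_l$, $\tilde p=p$, $\tilde c=c$ and
\[
\tilde\alpha_j=\alpha_j+\kappa,\qquad j=1,2,3,
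\]
for a single number $\kappa$. The series
\[
\Psi(z,s):=\tilde\Phi(z+\kappa s^p,s)-\Phi(z,s)
\]
vanishes under the three distinct substitutions $z=\alpha_js^p$. It is therefore divisible by $\prod_j(z-\alpha_js^p)$.

\medskip\noindent\emph{Step 3: the first discrepancy.}
Suppose that $(\tilde h,\tilde K,\kappa)\neq(h,K,0)$. By analyticity there is a least $n\geq1$ for which
\[
(\xi_1,\xi_2,\xi_3):=\big(\tilde h_n-h_n,\ \tilde K_n-K_n,\ -\tfrac{\kappa}{2}\mathbf 1_{n=p}\big)\neq0 .
\]
Since $\tilde F(sx)-F(sx)=O(s^{m+n+1})$, expanding \eqref{ratio} gives
\[
\Psi=s^n\,\Phi_0\,(\xi_1G_1+\xi_2G_2+\xi_3G_3)+O(s^{n+1}),
\]
where
\[
G_1=\frac{J_{m+n}}{J_m},\qquad G_2=\frac{zJ_{m+n}'}{J_m}-\frac{zJ_n'}{J_0},\qquad G_3=-2\,\frac{\Phi_0'}{\Phi_0}.
\]
The divisor found in Step 2 reduces to $z^3$ at $s=0$. Therefore
\begin{equation}\label{jet}
\xi_1G_1+\xi_2G_2+\xi_3G_3=O(z^3).
\end{equation}
We show that this is impossible.

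Assume first $\xi_3=0$, and set $\theta=\frac{(m+p)!\,(n+p)!}{p!\,(m+n+p)!}\in(0,1)$. By \eqref{J}, up to a common invertible factor and to terms in $z^2$, the series $G_1$ and $G_2$ are
\[
1-\frac{R_{m+n}}{2}z\qquad\text{and}\qquad 1-\theta-\Big(R_{m+n}-\theta R_n-\theta\,\frac{R_m-R_0}{2}\Big)z .
\]
Their determinant is, up to sign,
\[
\frac{1+\theta}{2}R_{m+n}-\theta\Big(R_n+\frac{R_m-R_0}{2}\Big).
\]
It is positive, because convexity gives $R_{m+n}\geq R_n+R_m-R_0$. This contradicts \eqref{jet}.

\medskip\noindent\emph{Step 4: the case $\xi_3\neq0$.}
Here $n=p$. For $l=0,1,2$ set $A_l=R_{m+lp}$, $B_l=R_{lp}$ and $b_l=A_l-B_l$. Convexity, log-concavity and the equality $R_1/R_0=(2p+1)/(p+1)$ yield
\begin{equation}\label{ineq}
0<b_0\leq b_1\leq b_2,\qquad B_1b_2\leq B_2b_1\leq A_2b_1,\qquad \frac{A_2}{A_1}\leq\frac{B_1}{B_0},\qquad A_0\geq\frac32B_0 .
\end{equation}
Represent a series $u_0-u_1z+u_2z^2+\cdots$ by the vector $(u_0,u_1,u_2)$. Let $\Delta[\,\cdot\,]$ denote an expression in the $A_l$ minus the same expression in the $B_l$. From \eqref{J} one obtains
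\begin{align*}
G_1&=A_0\Big(1,\ \tfrac12A_1-\tfrac12A_0,\ \tfrac16A_1A_2-\tfrac5{12}A_0A_1+\tfrac14A_0^2\Big),\\
G_2&=\Delta\Big[A_0\Big(1,\ A_1-\tfrac12A_0,\ \tfrac12A_1A_2-\tfrac23A_0A_1+\tfrac14A_0^2\Big)\Big],\\
G_3&=\Delta\Big[A_0\Big(1,\ \tfrac23A_1-\tfrac12A_0,\ \tfrac14A_1A_2-\tfrac12A_0A_1+\tfrac14A_0^2\Big)\Big].
\end{align*}
Let $P=\Delta[A_0A_1]=A_1b_0+B_0b_1>0$. Then $G_2-G_3=\frac P3(0,1,\sigma_0+\sigma_1)$ and $G_3-\frac{b_0}{A_0}G_1=(0,u,v)$, with
\begin{gather*}
\sigma_0=\tfrac34A_2-\tfrac12A_0,\qquad \sigma_1=\frac{B_0B_1}{P}\Big(\tfrac34b_2-\tfrac12b_0\Big),\qquad u=\tfrac16b_0A_1+B_0\Big(\tfrac23b_1-\tfrac12b_0\Big),\\
v=\tfrac1{12}b_0A_1(A_2-A_0)+B_0\Big(\tfrac14(A_2b_1+B_1b_2)-\tfrac12(A_0b_1+B_1b_0)+\tfrac14b_0(A_0+B_0)\Big).
\end{gather*}
The three vectors are independent if $E:=(\sigma_0+\sigma_1)u-v$ is not zero. By \eqref{ineq} one has $\sigma_1>0$ and $u\geq P/6$, whence
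\begin{align*}
24E&\geq24\big(\sigma_0u+\sigma_1P/6-v\big)\\
&=b_0A_1A_2+B_0\big(6A_2b_1-9A_2b_0+4A_0b_1-3B_1b_2+10B_1b_0-6B_0b_0\big)\\
&\geq b_0\big(10B_0B_1-A_2(6B_0-A_1)\big).
\end{align*}
The last quantity is positive if $A_1\geq6B_0$. It is also positive otherwise, since then
\[
A_2(6B_0-A_1)\leq\frac{B_1}{B_0}A_1(6B_0-A_1)\leq9B_0B_1 .
\]
Thus $E>0$, which again contradicts \eqref{jet}.

We have proved $\tilde h=h$, $\tilde k=k$ and $\tilde\alpha_j=\alpha_j$. Finally $q_{\alpha_j}*(\tilde i_j-i_j)=0$ on $[0,T)$, and Titchmarsh's theorem gives $\tilde i_j=i_j$ there.
\end{proof}

\section{Analysis of the simplified model}
For model \eqref{model2} we can drop one territory and all regularity. This matters for fixed durations, or for durations with a positive minimum, about which Taylor series at $0$ say nothing. The proof leads to a singular linear equation, whose singular points away from the origin are controlled by the following lemma.

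\begin{lem}\label{lem}
Let $\alpha_1,\alpha_2,a_1,a_2$ be positive, with $\alpha_1\neq\alpha_2$ and $(a_1,a_2)\neq(\alpha_1,\alpha_2)$. Define
\[
d_j=\varphi_{\alpha_j}-\varphi_{a_j},\qquad B=d_2-d_1,\qquad W=\varphi_{a_1}\varphi_{\alpha_2}-\varphi_{a_2}\varphi_{\alpha_1}.
\]
If $W(\tau)=0$ for some $\tau>0$, then $W'(\tau)\neq0$ and $B(\tau)/W'(\tau)>1$.
\end{lem}

\begin{proof}
By rescaling time we may take $\tau=1$. Let $m(\alpha)$ and $v(\alpha)$ be the mean and variance of the density proportional to $e^{-\alpha\xi}$ on $[0,1]$. The function $\ell(\alpha)=-\log\varphi_\alpha(1)$ satisfies $\ell'=m>0$ and $\ell''=-v$, so it can be used as a coordinate. Set $Y=\varphi_\alpha'(1)/\varphi_\alpha(1)=e^{\ell-\alpha}$. Then
\[
\frac{d^2\alpha}{d\ell^2}=\frac{v}{m^3}>0,\qquad \frac{d^2Y}{d\ell^2}=Y\,\frac{m(1-m)^2-v}{m^3}.
\]
The density proportional to $\xi e^{-\alpha\xi}$ on $[0,1]$ has mean at most $2/3$, that is, $v+m^2\leq2m/3$. Hence $m(1-m)^2-v\geq m(m^2-m+1/3)>0$. Both $\alpha$ and $Y$ are thus strictly convex functions of $\ell$.

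The equality $W(1)=0$ means that $\ell(a_1)-\ell(\alpha_1)=\ell(a_2)-\ell(\alpha_2)$, and this number is not zero. Consequently
\[
[g]:=g(a_1)+g(\alpha_2)-g(a_2)-g(\alpha_1)
\]
is a second difference in $\ell$ with nonzero steps. It has the same strict sign for all functions $g$ that are strictly convex in $\ell$. Let $\Pi$ be the common value of the two products in $W(1)$. Since $1/\varphi_\alpha(1)=Y+\alpha$, one has $W'(1)=\Pi\,[Y]$ and $B(1)=\Pi\,([Y]+[\alpha])$. The claim follows.
\end{proof}

\begin{thm}\label{th2}
Consider model \eqref{model2} in two territories with $\alpha_1\neq\alpha_2$, for an arbitrary law $\mu$ on $(0,\infty)$ and arbitrary incidences. The model is identifiable and observable if and only if there is no $\rho\geq0$ such that $F(x)=e^{-\rho x}$ on $[0,T)$.
\end{thm}

\begin{proof}
If $F(x)=e^{-\rho x}$ on $[0,T)$, then for any $a>\alpha$ the intensity $a$ and the incidence $\frac\alpha a\,i+(1-\frac\alpha a)\,y\,dt$ give the same outputs as $\alpha$ and $i$. We now exclude this case, and consider a second configuration with the same outputs and intensities $a_j=\tilde\alpha_j$. Equalities are understood on $(-\infty,T)$.

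\medskip\noindent\emph{Step 1: an equation for the renewal measure.}
The measure $U=\sum_{n\geq1}\mu^{*n}$ is locally finite and has no mass at $0$. One has $(\delta+U)*(\delta-\mu)=\delta$ and $F'=\delta-\mu$, so $(\delta+U)'$ is the convolution inverse of $F$. Model \eqref{model2} gives
\begin{equation}\label{inc}
\alpha\,i=\big(e^{-\alpha t}(\delta+U)'\big)*y\qquad\text{and}\qquad i=(\delta+U)'*(Q+y/\alpha).
\end{equation}
Eliminating $i$ and using $\varphi_\alpha\delta'=-\delta$, we obtain
\begin{equation}\label{io}
(\delta+U)*Q'=(\delta-\varphi_\alpha U')*y .
\end{equation}
As $\varphi_\alpha'+\alpha\varphi_\alpha=1$, this can also be written
\begin{equation}\label{io2}
Q'=y-\big((D+\alpha)M_\alpha\big)*y,\qquad M_\alpha:=(\delta-\mu)*(\varphi_\alpha U).
\end{equation}
Set $V=\tilde U-U$ and $X_j=M_{\alpha_j}*V$. We insert \eqref{io2} in the relation \eqref{io} of the second configuration, and cancel $y_j$ by Titchmarsh's theorem. With $d_j=\varphi_{\alpha_j}-\varphi_{a_j}$, the result is
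\begin{equation}\label{star}
V+\varphi_{a_j}V'-d_j\,U'=(D+\alpha_j)X_j,\qquad j=1,2 .
\end{equation}
Let $\Lambda=|V|*U$. Since $\mu*U\leq U$, the function $\varphi_\alpha$ is increasing, and $|\varphi_{\alpha_1}-\varphi_{\alpha_2}|\leq Ct^2$, we have the inequalities between measures
\begin{equation}\label{bounds}
|X_j|\leq2\varphi_{\alpha_j}\Lambda\leq2t\Lambda,\qquad |X_1-X_2|\leq Ct^2\Lambda .
\end{equation}

In Steps 2 and 3 we suppose $(a_1,a_2)\neq(\alpha_1,\alpha_2)$. Eliminating $U'$ from \eqref{star} gives, in the notation of Lemma \ref{lem},
\begin{equation}\label{main}
WV'+BV=d_2\,(D+\alpha_1)X_1-d_1\,(D+\alpha_2)X_2 .
\end{equation}

\medskip\noindent\emph{Step 2: $V$ vanishes near the origin.}
Let $c_j=a_j-\alpha_j$. We use
\[
\varphi_\alpha(t)=t-\tfrac12\alpha t^2+\tfrac16\alpha^2t^3+O(t^4)=te^{-\alpha t/2}\big(1+\tfrac1{24}\alpha^2t^2+O(t^4)\big).
\]
If $c_1\neq c_2$, then $B\sim\frac12(c_2-c_1)t^2$ and $W\sim\frac12(c_2-c_1)t^3$, and we set $\nu=1$. If $c_1=c_2$, then $B\sim\frac13c_1(\alpha_1-\alpha_2)t^3$ and $W\sim\frac1{12}c_1(\alpha_1-\alpha_2)t^4$, and we set $\nu=4$. In both cases $\omega'/\omega=B/W$ has a solution $\omega\sim t^\nu$, analytic at $0$. With $\gamma_1=\omega d_2/W$ and $\gamma_2=\omega d_1/W$, equation \eqref{main} becomes, on a small interval $(0,\eta)$,
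\[
(\omega V)'=Y'+Z,\qquad Y=\gamma_1X_1-\gamma_2X_2,\qquad Z=(\alpha_1\gamma_1-\gamma_1')X_1-(\alpha_2\gamma_2-\gamma_2')X_2 .
\]
The $\gamma_j$ are analytic at $0$. For $\nu=1$, \eqref{bounds} gives $|Y|+|Z|\leq Ct\Lambda$. For $\nu=4$ one has $\gamma_j=O(t^2)$ and $\gamma_1-\gamma_2=\omega'=O(t^3)$, so that $|Y|\leq Ct^4\Lambda$ and $|Z|\leq Ct^3\Lambda$. Integration yields
\[
V=\frac Y\omega+\frac{c+Z((0,t])}{\omega(t)}\,dt
\]
for a constant $c$. By Fubini's theorem, the terms containing $Y$ and $Z$ have total variation at most $C\Lambda((0,\eta))$ on $(0,\eta)$, with $C$ independent of small $\eta$. As $V$ is finite and $1/\omega$ is not integrable, $c=0$. Therefore
\[
|V|((0,\eta))\leq C\,U((0,\eta))\,|V|((0,\eta)),
\]
and $V=0$ on $[0,\eta)$ for $\eta$ small enough.

\medskip\noindent\emph{Step 3: $V$ vanishes on $[0,T)$.}
Suppose that the support of $V$ has a first point $\tau\in(0,T)$. One of the $d_j$ has no positive zero, so \eqref{star} gives $U'=0$ on $(0,\tau)$. Thus $U=\rho\,dt$ on $[0,\tau)$ for some $\rho\geq0$. On this interval $(D+\alpha_j)M_{\alpha_j}=\rho e^{-\rho t}$ for both values of $j$. Before time $\min(2\tau,T)$, equation \eqref{main} therefore reduces to
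\begin{equation}\label{local}
WV'+BV=BL,\qquad L:=(\rho e^{-\rho t})*V,\qquad |L(t)|\leq\rho\,|V|([\tau,t]).
\end{equation}

If $W(\tau)\neq0$, take a positive solution $\omega$ of $\omega'/\omega=B/W$ near $\tau$. Then $V$ is the function $\omega^{-1}\int_\tau^t\omega'L$.

If $W(\tau)=0$, Lemma \ref{lem} gives an increasing solution $\omega\sim(t-\tau)^\nu$ to the right of $\tau$, with $\nu>1$. The same formula holds there, because $1/\omega$ is not integrable. So $V$ is the sum of a bounded function and of a possible atom at $\tau$. The function $WV$ is then continuous at $\tau$, and its derivative $(W'-B)V+BL$ has no atom there. Since $W'(\tau)\neq B(\tau)$, the atom of $V$ is zero.

In both cases $|V|([\tau,\tau+\eta])\leq C\rho\eta\,|V|([\tau,\tau+\eta])$ for small $\eta$. This contradicts the definition of $\tau$.

\medskip\noindent\emph{Step 4: conclusion.}
If $(a_1,a_2)\neq(\alpha_1,\alpha_2)$, we have found $V=0$. Then \eqref{star} gives $U'=0$ on $(0,T)$, so $F$ is exponential on $[0,T)$, which was excluded. Hence $a_j=\alpha_j$. Equation \eqref{star} now reads $(D+\alpha_1)(\varphi_{\alpha_1}V-X_1)=0$. It follows that $\varphi_{\alpha_1}V=X_1$, and $|V|\leq2|V|*U$ by \eqref{bounds}. Integrate over $[0,T)$ against $e^{-\lambda t}$, with $\lambda$ so large that $\int_{[0,T)}e^{-\lambda t}U(dt)<1/2$. This gives $V=0$. Thus $\tilde\mu=\mu$ on $[0,T)$, and $\tilde i_j=i_j$ by \eqref{inc}.
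\end{proof}

The second territory cannot be dispensed with.

\begin{prop}\label{pr1}
In model \eqref{model2} with one territory, suppose that $\mu$ has a positive $\mathcal C^1$ density on $[0,T]$, that $F(T)>0$, and that $i$ is the sum of $\varepsilon\delta$, with $\varepsilon>0$, and of a positive continuous density. Then every intensity $a$ close enough to $\alpha$ is compatible with the outputs on $[0,T)$.
\end{prop}

\begin{proof}
On $[0,T]$, the measure $U$ has a $\mathcal C^1$ density $u$, and $\chi=(D+\alpha)M_\alpha$ is a continuous function. Equation \eqref{star} is equivalent to
\[
V(t)=\frac1{\varphi_a(t)}\int_0^te^{-a(t-s)}\big((\varphi_\alpha-\varphi_a)u'+\chi*V\big)(s)\,ds .
\]
The right-hand side is an average over $[0,t]$. It defines a contraction for the norm $\sup e^{-\lambda t}|V(t)|$ when $\lambda$ is large. There is thus a continuous solution, of size $O(|a-\alpha|)$. Define $\tilde\mu$ from $\tilde U=U+V$ by convolution inversion, and set $\tilde i=a^{-1}\big(e^{-at}(\delta+\tilde U)\big)*(D+a)y$. As $a\to\alpha$, their densities converge uniformly to those of $\mu$ and $i$, and the atom of $\tilde i$ converges to $\varepsilon$. For $a$ close to $\alpha$ they are therefore positive, and $\tilde\mu$ extends to a probability law. The flow is $y$ by \eqref{inc}, and the quarantined population is $Q$ by \eqref{io} and \eqref{star}.
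\end{proof}

\section{Analysis of the time-varying model}
We turn to model \eqref{model3} in one territory. The function $F$ is now known on $[0,T)$, for instance by Theorem \ref{th2} applied to other territories. For an exponential law, $Q$ is determined by $y$, and one observed function remains for the two unknown functions $i$ and $\alpha$. The situation is different when nobody recovers immediately after infection.

\begin{assum}\label{as2}
The law $\mu$ has a density $f$ which is positive and $\mathcal C^2$ on $(0,\infty)$. Near $0$, the function $xf(x)$ is convex and $x^{-m}f(x)$ is nondecreasing for some $m>0$.
\end{assum}

This covers gamma and Weibull laws of shape larger than one, log-normal laws, and sums of at least two independent exponential stages.

\begin{assum}\label{as3}
The incidence is the sum of $\varepsilon\delta$, with $\varepsilon>0$, and of a bounded density on $[0,T]$. The function $\alpha$ is measurable, bounded above and away from zero on $[0,T]$, and Lipschitz near $0$.
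\end{assum}

Define the normalized quantities
\[
w=\frac{e^A}{\varepsilon}\,i,\qquad G=F*w=\frac{e^A}{\varepsilon}\,I,\qquad C=\varepsilon\,(1-e^{-A}).
\]

\begin{thm}\label{th3}
Let $F$ be known and satisfy Assumption \ref{as2}. Among pairs satisfying Assumption \ref{as3}, those with the same outputs as $(i,\alpha)$ in model \eqref{model3} are exactly, up to null sets,
\begin{equation}\label{family}
\tilde i=(\tilde\varepsilon-C)\,w,\qquad \tilde\alpha=\frac{C'}{\tilde\varepsilon-C},\qquad\text{with }\ \tilde\varepsilon>C(T).
\end{equation}
They all have the same $w$, $G$ and $C$, and $\tilde I=(\tilde\varepsilon-C)G$.
\end{thm}

\begin{proof}
Model \eqref{model3} gives
\begin{equation}\label{yQ}
y=C'G,\qquad Q(t)=\int_{[0,t]}F(t-s)\big(C(t)-C(s)\big)w(ds).
\end{equation}
The pairs \eqref{family} are precisely those with the given $w$ and $C$, so they share the same outputs. Conversely, since $C'=y/G$, it suffices to prove that equal outputs imply $\tilde w=w$.

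Assumption \ref{as2} implies $f(0+)=0$ and $f'\geq0$ near $0$. By convexity, $(xf)'\to0$ and hence $xf'\to0$ at $0$. Moreover $x|f''|\leq(xf)''+2f'$ near $0$, so $f'$ and $xf''$ are integrable there.

Set $H(t)=(\tilde w-w)([0,t])$, $V(t)=\int_0^tH$ and $\Gamma=\tilde C-C$. The function $H$ is Lipschitz, with $H(0)=0$. The functions $G$ and $\tilde G$ are Lipschitz and bounded below by $F(T)$. One has
\begin{equation}\label{Gam}
\Gamma'=-\theta\,(H-f*H),\qquad \theta:=\frac{y}{G\tilde G}.
\end{equation}
The flow out of quarantine, $y-Q'$, is given by the integral in \eqref{yQ} with $f$ in place of $F$. It is the same for both pairs, so
\begin{equation}\label{exit}
\int_0^tf(t-s)\big(C(t)-C(s)\big)dH(s)+\int_{[0,t]}f(t-s)\big(\Gamma(t)-\Gamma(s)\big)\tilde w(ds)=0 .
\end{equation}

\medskip\noindent\emph{Step 1: near the origin.}
For small $\eta$ let $M=\sup_{0<s\leq\eta}|V(s)|/s^2$, which is finite, and take $t\in(0,\eta]$. The functions $\theta$ and $C'$ are Lipschitz near $0$, where both equal $y_0=y(0)>0$. Integrating \eqref{Gam} by parts gives $\Gamma(t)=-y_0V(t)+O(Mt^3)$. As $f$ is increasing near $0$, the second term of \eqref{exit} is
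\[
-y_0f(t)V(t)+O\big(Mt^3f(t)\big).
\]
In the first term we integrate twice by parts. The boundary terms vanish, and with $x=t-s$ we obtain
\[
\int_0^t\Big(f''(x)\big(C(t)-C(s)\big)+2f'(x)C'(s)-f(x)C''(s)\Big)V(s)\,ds .
\]
The kernel equals $y_0(xf)''+O\big(t\,(xf)''+tf'+f\big)$. Furthermore $(xf)''\geq0$ and
\[
\int_0^t(xf)''(x)\,(t-x)^2dx=2\int_0^txf(x)\,dx\leq\frac{2}{m+2}\,t^2f(t).
\]
Dividing \eqref{exit} by $y_0t^2f(t)$ gives $M\leq\big(\frac2{m+2}+O(\eta)\big)M$. Hence $H=0$ near $0$.

\medskip\noindent\emph{Step 2: continuation.}
Suppose $H=0$ on $[0,\tau]$, with $0<\tau<T$. Then $\Gamma=0$ there. We differentiate \eqref{exit}, which is legitimate because $xf'$ is bounded, and integrate by parts in the terms containing $dH$. For almost every $t>\tau$,
\begin{align*}
-\Gamma'(t)\,(f*\tilde w)(t)={}&\int_\tau^t\Big(f''(x)\big(C(t)-C(s)\big)+f'(x)\big(C'(t)+C'(s)\big)\Big)H(s)\,ds\\
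&+\int_{[0,t)}f'(x)\big(\Gamma(t)-\Gamma(s)\big)\tilde w(ds).
\end{align*}
Let $\gamma$ be the essential supremum of $|\Gamma'|$ on $[\tau,\tau+\eta]$. On this interval $H=O(\gamma)$, by \eqref{Gam} and Gronwall's lemma. The first integral is thus $O\big(\gamma\int_0^\eta(x|f''|+|f'|)\big)$. The second is $O\big(\gamma\sup_{0<x\leq T}|f'(x)|\min(x,\eta)\big)$. Both are $o(1)\gamma$ as $\eta\to0$. On the other hand $f*\tilde w\geq\min_{[\tau,T]}f>0$. So $\gamma=0$ for small $\eta$, and $H$ vanishes beyond $\tau$. Therefore $H=0$ on $[0,T)$.
\end{proof}

Theorem \ref{th3} has three direct consequences. First, the number of new infections per undetected case and per unit time, $i/I=w/G$, is determined up to the present date. For the first model of \cite{HIRSS} with a variable contact rate, this quantity is $\beta(t)S/(N-Q)$. Second, the value of $I$ at a single date fixes the remaining constant. Third, without such a value, the data determine
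\begin{equation}\label{lag}
\hat I_T(t):=\big(C(T)-C(t)\big)G(t)=I(t)\Big(1-\exp\Big(-\int_t^T\alpha\Big)\Big),\qquad t<T .
\end{equation}
By \eqref{family} this is the infimum of the values of $I(t)$ compatible with the data. Any positive value of the current prevalence $I(T)$ remains possible. However, if testing persists, in the sense that $\int_0^\infty\alpha=\infty$, then $\hat I_T(t)\to I(t)$ as $T\to\infty$ for every fixed $t$. A similar backward convergence is well known in the cohort analysis of fisheries \cite{Pope}.

\section{Parameter estimation}
We return to model \eqref{model2} in one territory. When $F$ is known and has an increasing hazard, the intensity can be computed at any stage of the outbreak without differentiating the data.

\begin{prop}\label{pr2}
Suppose that $F$ has a continuous, strictly increasing hazard $h$ on $[0,\infty)$. For $t>0$ and $a>0$ let
\[
\mathcal E(a,t)=\big((Fe^{-ax})*Q\big)(t)-\big((F\varphi_a)*y\big)(t).
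\]
For any incidence, $\mathcal E(a,t)=(\alpha-a)\,c(a,t)$, where $c(\cdot,t)$ is continuous and positive.
\end{prop}

\begin{proof}
One has $\mathcal E(a,\cdot)=\alpha\,\mathcal K_a*i$ where, with $z=t-x$,
\[
\mathcal K_a(t)=-\int_0^tF(x)F(z)\,\frac{d}{dx}\big(\varphi_\alpha(x)\varphi_a(z)\big)\,dx .
\]
Integrating by parts and pairing $x$ with $z$ gives
\[
\mathcal K_a(t)=\int_0^{t/2}F(x)F(z)\big(h(z)-h(x)\big)\,\varphi_\alpha(x)\varphi_a(x)\left(\frac{\varphi_a(z)}{\varphi_a(x)}-\frac{\varphi_\alpha(z)}{\varphi_\alpha(x)}\right)dx .
\]
The quantity $-\partial_a\log\varphi_a(z)$ is the mean of the density proportional to $e^{-a\xi}$ on $[0,z]$, which increases strictly with $z$. For $0<x<z$, the ratio $\varphi_a(z)/\varphi_a(x)$ thus has a negative derivative in $a$. Hence $\mathcal K_a(t)/(\alpha-a)$ extends to a continuous function, positive for $t>0$. We conclude with $i([0,t))>0$.
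\end{proof}

Bisection on the sign of $\mathcal E$ therefore converges geometrically to $\alpha$ from any interval $[a_-,a_+]\subset(0,\infty)$ that contains it, and then $I=y/\alpha$. If $y$ and $Q$ are each perturbed by at most $\eta$ in $L^1(0,t)$, then $\mathcal E$ changes by at most $(1+t)\eta$. Every zero of the perturbed function in that interval lies within $(1+t)\eta/\min_{[a_-,a_+]}c(\cdot,t)$ of $\alpha$.

\section{Numerical illustrations}
Under a constant incidence in model \eqref{model2}, the ratio $Q/y$ tends to $\int F\varphi_\alpha/\int Fe^{-\alpha x}$, the mean stay in quarantine. The table gives this limit, in days, for three laws with mean $10$ days. The mean and the value $\alpha=0.07$ are those used in \cite{HIRSS}.
\begin{center}
\begin{tabular}{l|c|c|c}
duration of infection & limit of $Q/y$ & $\alpha=0.07$ & $\alpha=0.14$\\ \hline
exponential & $10$ & $10$ & $10$\\
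two equal exponential stages & $10-1/(0.4+\alpha)$ & $7.87$ & $8.15$\\
fixed & $10/(1-e^{-10\alpha})-1/\alpha$ & $5.58$ & $6.13$
\end{tabular}
\end{center}
Doubling the intensity has no effect in the exponential case. It lengthens the stay by about $3.5\%$ and $10\%$ in the other two. The information is thus present even on a plateau, but using it requires accurate records of release.

\section{Conclusion}
When territories share the same course of infection and test with distinct constant intensities, exact quarantine records determine the undetected infections without any model of transmission, unless recovery is exponential over the observation window. We proved this with three territories for analytic hazards and profiles, and with two for arbitrary laws and a flat profile. The results are structural: Theorems \ref{th1}--\ref{th3} give no error bounds under noise, and they assume that all cases share one detection profile and are released at recovery. We do not know whether two territories suffice for the first model. Nor have we treated an unknown law together with time-varying testing.

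\begin{thebibliography}{99}
\bibitem{Brizzi} F.~Brizzi, P.~J. Birrell, M.~T. Plummer, P.~Kirwan, A.~Brown, V.~Delpech, O.~N. Gill and D.~De Angelis. Extending Bayesian back-calculation to estimate age and time specific HIV incidence. \emph{Lifetime Data Anal.}, 25, 2019.
\bibitem{Brookmeyer} R.~Brookmeyer and M.~H. Gail. A method for obtaining short-term projections and lower bounds on the size of the AIDS epidemic. \emph{J. Amer. Statist. Assoc.}, 83:301--308, 1988.
\bibitem{Primer} N.~Cunniffe, F.~Hamelin, A.~Iggidr, A.~Rapaport and G.~Sallet. \emph{Identifiability and Observability in Epidemiological Models: A Primer}. Springer, 2024.
\bibitem{Dankwa} E.~A. Dankwa, A.~F. Brouwer and C.~A. Donnelly. Structural identifiability of compartmental models for infectious disease transmission is influenced by data type. \emph{Epidemics}, 41:100643, 2022.
\bibitem{Demongeot} J.~Demongeot, Q.~Griette, Y.~Maday and P.~Magal. A Kermack--McKendrick model with age of infection starting from a single or multiple cohorts of infected patients. arXiv:2205.15634, 2022.
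\bibitem{Dieselhorst} T.~Dieselhorst and T.~Stadler. Information on hidden birth events restores identifiability in phylodynamic inference. arXiv:2604.17926, 2026.
\bibitem{Elbers} C.~Elbers and G.~Ridder. True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econom. Stud.}, 49:403--409, 1982.
\bibitem{Evans} N.~D. Evans, L.~J. White, M.~J. Chapman, K.~R. Godfrey and M.~J. Chappell. The structural identifiability of the susceptible infected recovered model with seasonal forcing. \emph{Math. Biosci.}, 194:175--197, 2005.
\bibitem{Feng} Z.~Feng, D.~Xu and H.~Zhao. Epidemiological models with non-exponentially distributed disease stages and applications to disease control. \emph{Bull. Math. Biol.}, 69:1511--1536, 2007.
\bibitem{HIRSS} F.~Hamelin, A.~Iggidr, A.~Rapaport, G.~Sallet and M.~O. Souza. Identifiability and observability of the SIR model with quarantine. arXiv:2103.04614, 2021.
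\bibitem{Hay} J.~A. Hay et al. Estimating epidemiologic dynamics from cross-sectional viral load distributions. \emph{Science}, 373, 2021.
\bibitem{KM} W.~O. Kermack and A.~G. McKendrick. A contribution to the mathematical theory of epidemics. \emph{Proc. Roy. Soc. London A}, 115:700--721, 1927.
\bibitem{Loman} T.~E. Loman, A.~P. Browning and R.~E. Baker. Structural functional identifiability of unknown differential equation observation maps. arXiv:2611.22018, 2026.
\bibitem{Louca} S.~Louca, A.~McLaughlin, A.~MacPherson, J.~B. Joy and M.~W. Pennell. Fundamental identifiability limits in molecular epidemiology. \emph{Mol. Biol. Evol.}, 38:4010--4024, 2021.
\bibitem{Massonis} G.~Massonis, J.~R. Banga and A.~F. Villaverde. Structural identifiability and observability of compartmental models of the COVID-19 pandemic. \emph{Annu. Rev. Control}, 51:441--459, 2021.
\bibitem{Pope} J.~G. Pope. An investigation of the accuracy of virtual population analysis using cohort analysis. \emph{ICNAF Res. Bull.}, 9:65--74, 1972.
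\bibitem{Sauer} T.~Sauer, T.~Berry, D.~Ebeigbe, M.~M. Norton, A.~Whalen and S.~J. Schiff. Identifiability of infection model parameters early in an epidemic. \emph{SIAM J. Control Optim.}, 60, 2022.
\bibitem{Titchmarsh} E.~C. Titchmarsh. The zeros of certain integral functions. \emph{Proc. London Math. Soc. (2)}, 25:283--302, 1926.
\bibitem{Trejo} I.~Trejo and N.~Hengartner. A modified Susceptible-Infected-Recovered model for observed under-reported incidence data. arXiv:2012.05294, 2020.
\end{thebibliography}

\end{document}
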